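\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PROT}{\mathrm{PROT}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{A Sharp Threshold for Protecting Geolocation Privacy\\ of Photo Collections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that pools evidence from many photos can often tell where they were taken. A user can respond by withholding photos until the true location falls out of the classifier's top $k$ predictions. Yang, Chakrabarti and Vorobeychik showed that minimizing the number of withheld photos takes polynomial time for $k=1$ and is NP-hard for every $k\ge2$. We determine exactly how much privacy must be given up to escape this hardness. For every fixed $k$, we give a deterministic polynomial-time algorithm that removes the true location from the top $\lceil k/2\rceil$ and deletes no more photos than an optimal top-$k$ solution. Gaining one further rank is NP-hard, even if the algorithm may delete all photos but one and the optimal top-$k$ solution deletes a vanishing fraction of them. It follows that, for any fixed number of at least three locations, the best polynomial-time approximation ratio for privacy under a deletion budget is exactly $2$ unless $\mathrm{P}=\mathrm{NP}$.
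\end{abstract}

\section{Introduction}

Removing geotags from an album does not necessarily hide where its owner has been. Each photo carries some visual evidence about location, and this evidence accumulates over a collection. Yang, Chakrabarti and Vorobeychik~\cite{YCV} proposed a simple defense: delete as few photos as possible so that at least $k$ wrong locations look as likely as the true one. They call this a \emph{top-$k$ guarantee}. Their main theorem says that the problem is NP-hard for every $k\ge2$. They also give a polynomial-time algorithm for $k=1$, and show that maximizing $k$ under a deletion budget is NP-hard.

These results concern optimal solutions, and leave open what an efficient algorithm can promise when $k\ge2$. There are two things that it might concede. It could delete more photos than necessary, or it could settle for a top-$\ell$ guarantee with $\ell<k$.

We resolve this question for every fixed pair $\ell\le k$. If $\ell\le\lceil k/2\rceil$, a top-$\ell$ guarantee can be obtained in polynomial time with \emph{no more} deletions than the best top-$k$ solution. This holds for arbitrary scores and any number of locations. If $\ell>\lceil k/2\rceil$, it is NP-hard to find \emph{any} nonempty set of photos that can be published with a top-$\ell$ guarantee, even when deleting fewer than $N^\varepsilon$ of the $N$ photos would give a top-$k$ guarantee. For example, top-$5$ privacy is available in polynomial time at the price of optimal top-$9$ privacy. Unless $\mathrm{P}=\mathrm{NP}$, it is not available at $N^{1-\varepsilon}$ times the price of optimal top-$8$ privacy. The case $\ell=k$ recovers the classification in~\cite{YCV} and strengthens its hard side to inapproximability.

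The main work lies in the algorithm. Each wrong location gives a linear inequality with arbitrarily large coefficients of both signs, and rounding the coefficients can only satisfy these inequalities approximately. We compare an approximate solution with an unknown exact one. Either a mixture of the two satisfies half of the inequalities with enough slack to survive rounding, or the approximate solution tells us enough about the exact one to round some inequality more finely. Keeping one solution for each level of accuracy makes this refinement run in polynomial time.

\medskip
\noindent{\bf Related Work}
The closest work is~\cite{YCV}, and we know of no later approximation guarantee for its problems. If photos are read as voters, they are instances of destructive control by deleting voters. Y.~Yang~\cite{Yang} proves hardness of such control for multiwinner approval voting, with the committee size part of the input.

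The threshold of one half has appeared in multiobjective optimization. Bazgan et al.~\cite{BHRTV} show that problems with $p$ objectives have approximate Pareto sets of polynomial size that match each solution exactly in $\lceil p/2\rceil$ objectives, and that more is impossible in general. Their existence proof takes dominating sets in tournaments on exponentially many solutions, and does not give an efficient algorithm for our problem. Their lower bound duplicates two conflicting objectives, and our reduction does the same. Encoding a subset sum of prescribed size by two opposing inequalities is also a known device~\cite{KS}.

Our algorithm uses three classical tools: dynamic programming on rounded weights~\cite{IK,PY}, Erd\H{o}s's solution of the Littlewood--Offord problem~\cite{Erdos}, and a combinatorial fixed-point lemma going back to Scarf~\cite{Scarf}. Separating a few extreme coefficients from the rest is familiar from the analysis of threshold functions~\cite{Servedio}.

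\section{Problem Formulation}

\subsection{Location Scores}

We use the model of~\cite{YCV}. There are $N$ images, indexed by $[N]=\{1,\dots,N\}$, and $M$ locations $c_1,\dots,c_M$. The true location is $c_t$, and we call the others \emph{rivals}. Image $i$ gives location $c_j$ a score $S_i^j$, which equals its log-probability up to an additive constant depending only on $i$. The score of a location for a collection is the sum of its scores over the images. Scores are rational numbers written in binary, and $n$ denotes the input length.

Only the \emph{advantages}
\[
 w_j(i)=S_i^t-S_i^j \qquad (j\ne t)
\]
affect the rank of $c_t$. After clearing denominators we may assume that they are integers. Conversely, any integers occur as advantages, by taking $S_i^t=0$ and $S_i^j=-w_j(i)$. For a function $w$ on images and a set $X$, we write $w(X)=\sum_{i\in X}w(i)$.

\subsection{Location Privacy by Deletion}

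Suppose that we delete $D\subseteq[N]$ and retain $R=[N]\setminus D$. Rival $j$ \emph{overtakes} the true location if its score on $R$ is at least that of $c_t$. This means $w_j(R)\le0$, or equivalently
\begin{equation}\label{eq:overtake}
 w_j(D)\ge b_j,\qquad\text{where } b_j=w_j([N]).
\end{equation}
Let $h(D)$ be the number of rivals that overtake, called the protected-$k$ in~\cite{YCV}.

\medskip
\noindent{\bf Top-$k$ Guarantee:} For $1\le k\le M-1$, the optimal number of deletions is
\[
 \OPT_k=\min\{|D| : h(D)\ge k\}.
\]
Deleting every image ties all locations, so $\OPT_k\le N$. Equality means that no nonempty collection can be published with a top-$k$ guarantee.

\medskip
\noindent{\bf Fixed Deletion Budget:} For a budget $d$, the optimal protection is
\[
 \PROT_d=\max\{h(D) : |D|\le d\}.
\]

\section{Computational Hardness}

If the top-$k$ guarantee must be met in full, there is a trivial way to approximate the number of deletions.

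\begin{observation}\label{obs:trivial}
For every fixed $\varepsilon>0$, a set $D$ with $h(D)\ge k$ and $|D|\le\varepsilon N\cdot\OPT_k$ can be found in polynomial time.
\end{observation}

Indeed, we try all sets of size at most $1/\varepsilon$ in order of size. If none works, then $\OPT_k>1/\varepsilon$ and we delete everything. Our first theorem shows that this ratio is essentially optimal, and remains so until the privacy requirement is halved. At that point the ratio drops to $1$.

\begin{theorem}\label{thm:main}
Fix integers $1\le\ell\le k$.
\begin{enumerate}
\item[(a)] Suppose $\ell\le\lceil k/2\rceil$. A deterministic polynomial-time algorithm finds a set $D$ with
\[
 h(D)\ge\ell\qquad\text{and}\qquad |D|\le\OPT_k .
\]
Its running time is $2^{k^2}n^{O(kr)}$, where
\begin{equation}\label{eq:r}
 r=\left\lceil \frac{2k^2}{(k-2\ell+2)^2}\right\rceil .
\end{equation}
\item[(b)] Suppose $\ell>\lceil k/2\rceil$. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\OPT_k<N^\varepsilon$ from $\OPT_\ell=N$. Moreover, let $g$ be any computable, nondecreasing, unbounded function from the positive integers to themselves. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm always finds $D$ with $h(D)\ge\ell$ and $|D|\le (N/g(N))\,\OPT_k$. Both statements hold with only $M=k+1$ locations.
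\end{enumerate}
\end{theorem}

The exponent in (a) is always $O(k^3)$. It is $O(k/\eta^2)$ when $\ell\le(\frac12-\eta)k$ with $\eta>0$.

\begin{theorem}\label{thm:budget}
Consider protection under a deletion budget $d$.
\begin{enumerate}
\item[(a)] For every fixed $M$, a set $D$ with $|D|\le d$ and $h(D)\ge\lceil\PROT_d/2\rceil$ can be found in polynomial time.
\item[(b)] For every fixed $M\ge3$, it is NP-hard to approximate $\PROT_d$ within any factor less than $2$.
\item[(c)] If $M$ is part of the input, it is NP-hard to approximate $\PROT_d$ within $M^{1-\varepsilon}$ for any fixed $\varepsilon\in(0,1)$, even when all advantages are integers of absolute value at most $N+1$.
\end{enumerate}
\end{theorem}

We prove the lower bounds here, and part (a) of both theorems in Section~\ref{sec:approach}. The first reduction starts from the following problem.

\begin{definition}
Sized Subset Sum (SSS). {\bf Given}: nonnegative integers $a_1,\dots,a_m,\tau$ and a size $d\in[m]$. {\bf Question}: is there a set $D\subseteq[m]$ with $|D|=d$ and $\sum_{i\in D}a_i=\tau$?
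\end{definition}

SSS is NP-hard, as one sees by appending zeros to a Subset Sum instance. It is also W[1]-hard with parameter $d$~\cite{DF}.

\begin{lemma}\label{lem:reduction}
Given an SSS instance and integers $k\ge2$ and $N>m$, one can construct, in time polynomial in $k$, $N$ and the instance length, a collection with $N$ images and $k$ rivals such that:
\begin{enumerate}
\item[(i)] for a yes-instance, some set $D$ of size $d$ has $h(D)=k$;
\item[(ii)] for a no-instance, every $D\ne[N]$ has $h(D)\le\lceil k/2\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Set $a_i=\tau+1$ for $m<i<N$. These numbers belong to no solution. Let $B=1+\tau+\sum_{i<N}a_i$, and define
\[
 v(i)=a_i+B\quad(i<N),\qquad v(N)=\tau+dB-\sum_{i<N}v(i).
\]
Give $\lceil k/2\rceil$ rivals the advantages $w_j(i)=2Nv(i)-1$, and the other $\lfloor k/2\rfloor$ rivals the advantages $w_j(i)=-2Nv(i)-1$. For a nonempty retained set $R$ we have $w_j(R)=\pm2Nv(R)-|R|$. If $v(R)=0$, all $k$ rivals overtake. Otherwise exactly one of the two groups does.

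Suppose that $R\neq\emptyset$ and $v(R)=0$. Since $v(i)>0$ for $i<N$, we have $N\in R$. The deleted set $D\subseteq[N-1]$ satisfies $v(D)=v([N])=\tau+dB$, that is,
\[
 (|D|-d)B=\tau-\sum_{i\in D}a_i .
\]
The right side has absolute value less than $B$, so both sides vanish and $D$ solves the SSS instance. This proves (ii). Conversely, deleting an SSS solution leaves a set $R\ni N$ with $v(R)=0$, which proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The hypothesis implies $k\ge2$. In Lemma~\ref{lem:reduction}, yes-instances have $\OPT_k\le d$ and no-instances have $\OPT_\ell=N$. Taking $N=(m+1)^{\lceil1/\varepsilon\rceil}$ gives the first statement.

For the second, let $N$ be the least integer greater than $m$ with $g(N)>d$. It is at most $m$ plus a computable function of $d$. An algorithm with ratio $N/g(N)$ deletes fewer than $N$ images on a yes-instance, and must delete all $N$ on a no-instance. It would therefore make SSS fixed-parameter tractable.
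\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}(b) and (c)]
For (b), apply Lemma~\ref{lem:reduction} with $k=2$ and $N=m+1$, and add $M-3$ rivals whose advantages all equal $1$. Under the budget $d<N$, the added rivals never overtake. Thus $\PROT_d=2$ for yes-instances and $\PROT_d\le1$ for no-instances.

For (c), take a graph on $[N]$ and create one image and one rival for each vertex. Set $w_j(j)=-N$. For $i\ne j$, set $w_j(i)=N+1$ if $i$ and $j$ are adjacent, and $w_j(i)=1$ otherwise. For a nonempty retained set $R$, rival $j$ overtakes exactly when $j\in R$ and $j$ has no neighbor in $R$. The overtaking rivals therefore form an independent set, and every nonempty independent set arises in this way. Hence $\PROT_{N-1}$ is the independence number. Approximating that number within $N^{1-\varepsilon'}$ is NP-hard for every $\varepsilon'>0$~\cite{Zuckerman}, and $M=N+1$.
\end{proof}

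The last construction also explains why the exponent in Theorem~\ref{thm:main}(a) depends on $k$. There, $\OPT_k<N$ exactly when the graph has an independent set of size $k$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, independence number at least $k$ cannot be distinguished from independence number less than $k/2$ in time $f(k)n^{O(1)}$ for any computable $f$~\cite{Lin}. So such a running time is ruled out for $\ell=\lceil k/2\rceil$ under the same assumption.

\section{Proposed Approach}\label{sec:approach}

We can enumerate the size of an optimal deletion set and $k$ rivals that it causes to overtake. The remaining task concerns a system of linear inequalities, which we treat for arbitrary right-hand sides. A \emph{$d$-set} is a subset of $[N]$ of size exactly $d$. Throughout this section, $1\le\ell\le\lceil k/2\rceil$, so that $k-2\ell+2\ge1$, and $r$ is given by~\eqref{eq:r}.

\begin{theorem}\label{thm:core}
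Let $w_1,\dots,w_k:[N]\to\mathbb Z$, integers $b_1,\dots,b_k$, and $0\le d\le N$ be given, with total encoding length $n$. In time $2^{k^2}n^{O(kr)}$, Algorithm~\ref{alg:main} either reports failure or returns a $d$-set $D$ with $w_j(D)\ge b_j$ for at least $\ell$ indices $j$. It does not fail if some $d$-set $D^*$ satisfies $w_j(D^*)\ge b_j$ for all $j\in[k]$.
\end{theorem}

We first give a dynamic program whose accuracy improves with partial knowledge of the solution. We then show how mixing two solutions creates slack. Finally, we combine the two in an iterative algorithm.

\subsection{Dynamic Programming with Hints}

For an interval $I$, let $|I|$ be its length, and let $O_j(I)=\{i\in[N]:w_j(i)\notin I\}$.

\begin{definition}
A \emph{hint for $j$} is a pair $(I,F)$, where $I$ is a closed interval, possibly a single point, with endpoints among $w_j(1),\dots,w_j(N)$, and $F\subseteq O_j(I)$. A set $Y$ \emph{obeys} the hint if $Y\cap O_j(I)=F$. The hint is \emph{derived from} a set $X$ if $|F\sd(X\cap O_j(I))|\le2r$.
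\end{definition}

For each $j$, at most $N^2(N+1)^{2r}$ hints are derived from a given set. In the \emph{trivial hint}, $I$ spans all values of $w_j$ and $F=\emptyset$. It is derived from every set and obeyed by every set.

\begin{lemma}\label{lem:dp}
Given a hint $(I_j,F_j)$ for each $j\in[k]$, one can compute in time $n^{O(k)}$ a list of $d$-sets with the following property. For every $d$-set $Y$ that obeys all the hints, the list contains a set $Y'$ with
\[
 |w_j(Y')-w_j(Y)|\le |I_j|/4\qquad\text{for all } j\in[k].
\]
\end{lemma}

\begin{proof}
Write $I_j=[\lambda_j,\lambda_j+\rho_j]$. If $\rho_j>0$ and $w_j(i)\in I_j$, let
\[
 q_j(i)=\lfloor 4N(w_j(i)-\lambda_j)/\rho_j\rfloor\in\{0,\dots,4N\}.
\]
Otherwise let $q_j(i)=0$. A $d$-set $Y$ that obeys the $j$th hint has exactly $d-|F_j|$ elements with $w_j(i)\in I_j$. Therefore
\[
 w_j(Y)=w_j(F_j)+(d-|F_j|)\lambda_j+\frac{\rho_j}{4N}\,q_j(Y)+e_j(Y),
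 \qquad 0\le e_j(Y)\le\frac{\rho_j}4 .
\]
It thus suffices to list one obeying $d$-set for each attainable vector $(q_1(Y),\dots,q_k(Y))$.

The hints constrain each image separately: it is forced in, forced out, or free. If two hints conflict, we return the empty list. Otherwise we process the images in order, respecting these constraints. After each image we keep one partial set for every attainable combination of cardinality and $q$-sums. There are at most $(N+1)(4N^2+1)^k$ combinations.
\end{proof}

\subsection{Mixing Two Solutions}

Fix a $d$-set $D^*$ satisfying all $k$ inequalities. It is used only in the analysis. Call a $d$-set $X$ \emph{remote} if $H=X\sd D^*$ has more than $4kr$ elements.

For remote $X$ and $j\in[k]$, sort $H$ by $w_j$, breaking ties by index. Let $E_j$ consist of the first $r$ and the last $r$ elements. Let $I_j(X)$ be the smallest closed interval containing $w_j(i)$ for all $i\in H\setminus E_j$, and put
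\[
 \rho_j(X)=|I_j(X)| .
\]

\begin{observation}\label{obs:hint}
Let $X$ be remote, and suppose $Y\sd X\subseteq X\sd D^*$. For each $j$, the set $Y$ obeys a hint for $j$ that is derived from $X$ and has interval $I_j(X)$. In particular, this holds for $Y=D^*$.
\end{observation}

To see this, let $O=O_j(I_j(X))$ and take $F=Y\cap O$. Then $F\sd(X\cap O)\subseteq H\cap O\subseteq E_j$, and $|E_j|=2r$.

A small value of $\rho_j(X)$ thus gives an accurate hint about $D^*$. The next lemma shows that large values are useful too.

\begin{lemma}\label{lem:mix}
For every remote $X$ there is a $d$-set $Y$ with $Y\sd X\subseteq X\sd D^*$ such that
\[
 w_j(Y)\ge\frac{w_j(X)+w_j(D^*)}2+\frac{\rho_j(X)}2
\]
for at least $\ell$ indices $j$.
\end{lemma}

\begin{proof}
Write $\rho_j=\rho_j(X)$ and $E=\bigcup_jE_j$. The size of $H$ is even because $|X|=|D^*|$, and $|E|\le2kr<|H|/2$.

We choose random signs $\sigma\in\{-1,1\}^H$ that sum to zero. On $E$ the signs are independent and uniform. If $p$ of them are positive, we give the sign $+1$ to the $|H|/2-p$ elements of $H\setminus E$ with smallest index, and $-1$ to the rest. This is possible since $0\le|H|/2-p\le|H\setminus E|$. Let
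\[
 Z_j=\sum_{i\in H}\sigma_iw_j(i).
\]
We claim that
\begin{equation}\label{eq:anti}
 \Pr\bigl[\,|Z_j|<\rho_j\,\bigr]<\sqrt{2/(r+1)} .
\end{equation}

The event is empty if $\rho_j=0$, so assume $\rho_j>0$. Match the first $r$ elements of $E_j$ with the last $r$. The two values of $w_j$ in each pair differ by at least $\rho_j$. Call a pair \emph{split} if its signs are opposite. The number $s$ of split pairs has the binomial distribution with parameters $r$ and $1/2$.

Condition on which pairs are split, and on all signs in $E$ outside the split pairs. This determines $p$, and hence all signs on $H\setminus E$. What remains of $Z_j$ is a constant plus $\sum_{a=1}^s\xi_ay_a$, where each $y_a\ge\rho_j$ is fixed and the $\xi_a$ are independent uniform signs. We now use Erd\H{o}s's argument~\cite{Erdos}. Changing any $\xi_a$ from $-1$ to $+1$ raises $Z_j$ by at least $2\rho_j$. The sign patterns with $|Z_j|<\rho_j$ therefore form an antichain. By Sperner's theorem, their conditional probability is at most
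\[
 2^{-s}\binom{s}{\lfloor s/2\rfloor}\le\frac1{\sqrt{s+1}} .
\]
Since $\mathbb E[1/(s+1)]=(2-2^{-r})/(r+1)$, Jensen's inequality gives~\eqref{eq:anti}.

By~\eqref{eq:r} and~\eqref{eq:anti}, the expected number of indices with $|Z_j|<\rho_j$ is less than $k-2\ell+2$. So for some $\sigma$, at least $2\ell-1$ indices satisfy $|Z_j|\ge\rho_j$. After replacing $\sigma$ by $-\sigma$ if necessary, at least $\ell$ indices satisfy $Z_j\ge\rho_j$. Put
\[
 Y=(X\cap D^*)\cup\{i\in H:\sigma_i=1\}.
\]
The signs sum to zero, so $|Y|=|X\cap D^*|+|H|/2=d$. Finally, $Y\sd X\subseteq H$ and $2w_j(Y)=w_j(X)+w_j(D^*)+Z_j$.
\end{proof}

\subsection{Polynomial-Time Algorithm for the Top-$\lceil k/2\rceil$ Guarantee}

Let $Q$ be the least positive integer with $2^Q>|b_j|+\sum_i|w_j(i)|$ for all $j$. Then $Q=O(n)$. Define the \emph{deficit} $\delta_j(X)=b_j-w_j(X)$, which may be negative. For a point $x$ of the grid $\Gamma=\{0,\dots,Q\}^k$, call a $d$-set $X$ \emph{$x$-accurate} if
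\[
 \delta_j(X)<2^{Q-x_j}\qquad\text{for all }j\in[k].
\]
The condition for $j$ holds automatically when $x_j=0$. Algorithm~\ref{alg:main} keeps a table whose cell $x$ is either empty or holds one $x$-accurate set $X[x]$.

\begin{algorithm}[ht]
\caption{Satisfying $\ell$ of $k$ inequalities with a $d$-set}\label{alg:main}
Store any $d$-set as $X[0]$, leave the other cells empty, and repeat the following round.
\begin{enumerate}
\item Take as candidates all $d$-sets $Y$ with $|Y\sd X[x]|\le4kr$ for some filled cell $x$.
\item For each $u\in\Gamma$, consider every way to choose one hint for each $j\in[k]$, where each hint is derived from a set stored in a cell of $u+\{0,1\}^k$. Different hints may use different cells. For every such choice, add the list of Lemma~\ref{lem:dp} to the candidates.
\item If a candidate satisfies at least $\ell$ inequalities, return it.
\item For every empty cell $x$ that has an $x$-accurate candidate, store one such candidate as $X[x]$. If no cell is filled in this step, report failure.
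\end{enumerate}
\end{algorithm}

Step 2 combines hints only from neighboring cells. To show that this suffices, we use the following form of Scarf's lemma~\cite{Scarf}, proved by Petri and Voorneveld~\cite{PV}; see also~\cite[Theorem~1]{Ivanov}.
\begin{quote}
Let $T$ be a finite nonempty set with linear orders $<_1,\dots,<_k$ and a coloring $\chi:T\to[k]$. There is a nonempty $P\subseteq T$ such that no $y\in T$ satisfies $\min_jP<_jy$ for all $j\in\chi(P)$. Here $\min_jP$ is the least element of $P$ under $<_j$.
\end{quote}
We write $\mathbf 1_J$ for the indicator vector of $J\subseteq[k]$.

\begin{lemma}\label{lem:grid}
Let $T\subseteq\mathbb Z_{\ge0}^k$ be finite, nonempty and closed downward, and let $\chi:T\to[k]$. There are a nonempty $J\subseteq[k]$ and a point $u\in\mathbb Z_{\ge0}^k$, with $u_j=0$ for $j\notin J$, such that:
\begin{enumerate}
\item[(i)] $u+\mathbf 1_J\notin T$;
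\item[(ii)] for each $j\in J$, some point of $T\cap(u+\{0,1\}^k)$ has color $j$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Let $<_j$ order $T$ by increasing $j$th coordinate, break ties by \emph{decreasing} coordinate sum, and break remaining ties arbitrarily. Take $P$ from Scarf's lemma and let $J=\chi(P)$. Set $u_j=\min_{x\in P}x_j$ for $j\in J$, and $u_j=0$ otherwise. If $u+\mathbf 1_J$ were in $T$, it would exceed $\min_jP$ under $<_j$ for all $j\in J$. This proves (i).

Every $x\in P$ satisfies $x\ge u$. Suppose $x_a\ge u_a+2$ for some $x\in P$ and $a\in[k]$, and let $y=x-\mathbf 1_{\{a\}}\in T$. For $j\in J\setminus\{a\}$, the point $y$ has the same $j$th coordinate as $x$ and a smaller sum, so $\min_jP\le_jx<_jy$. If $a\in J$, then $y_a>u_a$, so $\min_aP<_ay$ as well. This contradicts the choice of $P$. Hence $P\subseteq u+\{0,1\}^k$, which proves (ii).
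\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Every round except the last fills a cell, so there are at most $(Q+1)^k$ rounds. In one round, Step 1 produces at most $(Q+1)^k(N+1)^{4kr}$ sets, and Step 2 calls Lemma~\ref{lem:dp} at most
\[
 (Q+1)^k\bigl(2^kN^2(N+1)^{2r}\bigr)^k
\]
times. Each candidate is compared with $(Q+1)^k$ cells. This gives the running time. Step 3 checks any set that is returned.

Now suppose that $D^*$ exists but the algorithm fails, and consider its last round. Let $T$ be the set of filled cells. It contains $0$. It is closed downward, since an $x$-accurate candidate is $x'$-accurate for all $x'\le x$ in $\Gamma$. Every stored set is remote, since otherwise $D^*$ would be a candidate in Step 1.

\emph{Each stored set gives an accurate hint for some index.}
We claim that for each $x\in T$, the set $X=X[x]$ has an index $j$ with
\begin{equation}\label{eq:color}
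 \rho_j(X)<2\delta_j(X).
\end{equation}
If not, then $\delta_j(X)\le\rho_j(X)/2$ for all $j$. The set $Y$ of Lemma~\ref{lem:mix} then satisfies
\[
 w_j(Y)\ge b_j-\frac{\delta_j(X)}2+\frac{\rho_j(X)}2\ge b_j+\frac{\rho_j(X)}4
\]
for at least $\ell$ indices. By Observation~\ref{obs:hint}, $Y$ obeys hints derived from $X$ with intervals $I_1(X),\dots,I_k(X)$. Step 2 tries these hints at $u=x$. By Lemma~\ref{lem:dp}, it produces a candidate $Y'$ with $w_j(Y')\ge w_j(Y)-\rho_j(X)/4$ for all $j$. This candidate satisfies $\ell$ inequalities, so the algorithm would have stopped in Step 3. The claim follows.

Color each $x\in T$ with an index $j$ satisfying~\eqref{eq:color}. For this index, $\delta_j(X[x])$ is a positive integer less than $2^{Q-x_j}$. Consequently
\begin{equation}\label{eq:narrow}
 x_j\le Q-1\qquad\text{and}\qquad\rho_j(X[x])<2^{Q-x_j+1}.
\end{equation}

\emph{The accurate hints fill a new cell.}
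Take $J$ and $u$ from Lemma~\ref{lem:grid}. For each $j\in J$, choose a point $x^{(j)}\in T\cap(u+\{0,1\}^k)$ of color $j$. By~\eqref{eq:narrow}, $u_j\le x^{(j)}_j\le Q-1$ for $j\in J$. Hence both $u$ and $u+\mathbf 1_J$ lie in $\Gamma$, and the cell $u+\mathbf 1_J$ is empty.

For $j\in J$, Observation~\ref{obs:hint} gives a hint for $j$ that is derived from $X[x^{(j)}]$ and obeyed by $D^*$. By~\eqref{eq:narrow}, its interval has length less than $2^{Q-u_j+1}$. For $j\notin J$, take the trivial hint, which is derived from any of these stored sets. Step 2 tries this combination at $u$. Since $D^*$ obeys all its hints, Lemma~\ref{lem:dp} produces a candidate $Y'$ with
\[
 \delta_j(Y')\le w_j(D^*)-w_j(Y')<\tfrac14\cdot2^{Q-u_j+1}=2^{Q-(u_j+1)}
 \qquad(j\in J).
\]
The coordinates of $u+\mathbf 1_J$ outside $J$ are zero, so $Y'$ is $(u+\mathbf 1_J)$-accurate. Step 4 would have filled this cell, a contradiction.
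\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For $d=0,1,\dots,N$ in turn, and for every set of $k$ rivals, run Algorithm~\ref{alg:main} on the corresponding inequalities~\eqref{eq:overtake}. Output the first set returned. It has $h(D)\ge\ell$. By Theorem~\ref{thm:core}, some run succeeds no later than $d=\OPT_k$, so $|D|\le\OPT_k$. There are at most $(N+1)M^k$ runs, and this factor is absorbed in the stated time bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}(a)]
Apply Theorem~\ref{thm:main}(a) for each $k\in[M-1]$, with $\ell=\lceil k/2\rceil$. Among the empty set and the outputs of size at most $d$, return one that maximizes $h$. If $\PROT_d=k\ge1$, then $\OPT_k\le d$, so the output for this $k$ is within budget and has $h(D)\ge\lceil k/2\rceil$.
\end{proof}

Because Theorem~\ref{thm:core} allows arbitrary weights and right-hand sides, the algorithm also covers the variants below. In each, the guarantee holds whenever the corresponding top-$k$ problem is feasible.

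\medskip
\noindent{\bf User Preference:} If some images must be kept, we remove them from the ground set of Theorem~\ref{thm:core} and leave each $b_j$ unchanged.

\medskip
\noindent{\bf Black-Box Protection:} The margin $\theta$ that~\cite{YCV} uses with a proxy classifier adds $\theta$ to every advantage. We run the algorithm on these modified scores.

\medskip
\noindent{\bf Strict Ranking:} If ties should favor the true location, we replace the integer $b_j$ by $b_j+1$. The lower bounds do not rely on ties either, since in our reductions no rival ties with $c_t$ on a nonempty collection.

\section{Conclusion}

For fixed $k$, the boundary of efficient protection lies exactly at $\lceil k/2\rceil$. That level of privacy is attainable with no more deletions than an optimal top-$k$ solution, while one more rank makes it NP-hard to publish anything at all. For a fixed number of locations, this also settles the approximability of the budgeted problem.

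These are worst-case results for additive scores, and we have not evaluated the algorithm experimentally. Its polynomial has high degree, so we do not propose it as a replacement for the integer programs of~\cite{YCV} on small albums. It remains open whether the exponent $O(k^3)$ at the threshold can be lowered to the $O(k)$ that suffices a constant fraction below it.

\end{document}
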